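\documentclass[amsmath,amssymb,pre]{revtex4}

\newcommand{\beq}{\begin{equation}}
\newcommand{\eeq}{\end{equation}}
\newcommand{\e}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\fs}{f_{\rm s}}
\newcommand{\fb}{f_{\rm b}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\stm}[1]{\medskip\noindent{\bf #1.}\ }
\newcommand{\pf}{\medskip\noindent{\it Proof.}\ }
\newcommand{\eop}{\hfill$\square$\medskip}

\begin{document}

\title{What the supersymmetry-breaking parameter measures: \\ lifetimes and barriers of states in spherical spin-glasses}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We study individual TAP states of the spherical $p+r$ spin-glass, with $3\le p<r$, below an explicit temperature. At free energies under the supersymmetry threshold, a typical state has a barrier at least of order $N$. Above the threshold, a typical minimum is destroyed by a perturbation of order $1/N$. The rescaled size of this perturbation is exponentially distributed, and its rate equals the violation of the BRST Ward identity. The barrier is of order $N^{-1/2}$ and has a Weibull law of shape $2/3$. We prove these laws in the annealed ensemble for every strength of the $r$-spin term. We also prove them sample by sample under an explicit condition, which we verify for a weak $r$-spin term, with $p$ odd or $r$ even, at all free energies from the lower zero of the complexity up to its maximum.
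\end{abstract}

\maketitle

The metastable states of mean-field spin-glasses, defined as solutions of the Thouless-Anderson-Palmer (TAP) equations \cite{tap}, are of two kinds. Some are robust minima, and their counting respects the Becchi-Rouet-Stora-Tyutin (BRST) supersymmetry. Others are fragile, and their counting breaks it. Annibale, Gualdi and Cavagna \cite{agc} found both kinds in one system, the spherical $p$-spin model perturbed by an $r$-spin term, on the two sides of a threshold free energy. They told the kinds apart by a parameter $\xi$, the amount by which a Ward identity fails, and they conjectured that states with $\xi\neq0$ have a zero mode and no large barrier. Their argument depends only on whether $\xi$ vanishes. Yet $\xi$ is a definite number, and one may ask what this number says about a single state.

Most of what is known about fragile states comes from non-rigorous work on the Sherrington-Kirkpatrick (SK) model. Aspelmeier, Bray and Moore \cite{abm} found an isolated zero mode, argued that minima are paired with saddles of index one, and expected the soft eigenvalue to be of order $N^{-1/2}$. Parisi and Rizzo \cite{pr} derived the zero mode from the broken symmetry. The Ward identities have been related to the possibility of continuing solutions under a perturbation \cite{clpr,rizzo}, and the symmetry-breaking order parameters to the direction of the soft mode \cite{mlc,frsb}. There is no agreement on the barriers. Small systems suggest a decay like $N^{-0.26}$ \cite{cgp,abbm}, whereas Aspelmeier and Moore \cite{am} predict $N^{-2}$ and leave the distribution open. The rigorous work concerns the number of stationary points \cite{aba,subag,bsz,bs}, and includes spherical examples where the annealed TAP complexity exceeds the supersymmetric one \cite{boursier}. We know of no derivation, even heuristic, of the limit law of the barrier or of the lifetime of a fragile state.

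In this paper we obtain both laws for the model of \cite{agc} at low temperature, and we show that $|\xi|$ is a death rate. Add $\tau|m|^2/2$ to $\beta F_{TAP}$. In the annealed ensemble, a typical minimum above the threshold survives up to $\tau=s/N$ with limiting probability $e^{-|\xi|s}$. The same exponential variable determines its barrier and its soft eigenvalue. Under a further condition, which we check for a weak perturbation when $p$ is odd or $r$ is even, these laws also describe the states of one typical sample.

One remark on scope is needed. All our statements are about the TAP free energy as a random function. The ``lifetime'' of a state is the range of a control parameter over which it exists. We prove nothing about dynamics or about the SK model.

Fix integers $3\le p<r$, a perturbation strength $\e>0$ and an inverse temperature $\beta$. We use the isotropic version of the Hamiltonian of \cite{agc}, in which repeated indices are allowed. Write the magnetizations as $m=\sqrt N x$, and set $q=|x|^2<1$, $\rho=\sqrt q$ and $\chi=1-q$. The TAP free energy density, in units of the temperature, is
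\beq
\phi(x)=h(x)+g(q),\qquad g=-\tfrac12\log\chi-\tfrac12\left[\nu(1)-\nu-\chi\nu'\right],\qquad
\nu(q)=\tfrac12\beta^2\left(q^p+\e^2q^r\right),
\eeq
where $h$ is the centered Gaussian polynomial with $\E\,h(x)h(x')=\nu(x\cdot x')/N$. Functions written without an argument are evaluated at $q$. We shall need
\begin{align}
\mu&=2g'=\frac1\chi+\chi\nu'', & \Lambda&=1-\chi^2\nu'', & A&=\frac{q\nu''}{\nu'}, & L&=\frac2\chi-1-A,\nonumber\\
\kappa&=\nu''+q\nu'''-A\nu'', & j&=p+r-1-A, & d&=(A+1-p)(r-1-A). &&
\end{align}
Here $\Lambda$ is Plefka's stability parameter \cite{plefka} in its spherical form, and $p-1<A<r-1$. Throughout the paper we assume that
\beq
\nu''\!\left(\frac{r-2}{r-1}\right)\ge (r-1)^2 .
\label{lowT}
\eeq
For $p=3$ and $r=4$ this holds for every $\e$ once $1/\beta\le0.47$, which covers the perturbed model plotted in \cite{agc}. Let $q_+$ be the largest zero of $\Lambda$ in $(0,1)$. By (\ref{lowT}), $\chi\le1/(r-1)$ on $[q_+,1)$. A {\it state} is a stationary point of $\phi$ with $q\ge q_+$, and $\cS=\cS_N(f)$ is the set of states with $|\phi(x)-f|\le1/N$. The letters $c$ and $C$ denote positive constants independent of $N$.

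We start from the complexity. With its fermionic parameter at the physical value $\chi$, the effective action of \cite{agc} gives
\begin{align}
\Sigma(q,f)&=\tfrac12+\tfrac12\log\frac q{\nu'}+\Omega-I,\qquad\qquad \Omega=-\log\chi+\tfrac12\chi^2\nu'',\label{sigma}\\
-I&=\min_{u,B}\left\{u(g-f)+\mu B+\tfrac12\left[u^2\nu+2uB\nu'+B^2\left(\nu''+\nu'/q\right)\right]\right\}.\label{cost}
\end{align}
We shall justify this formula below, keeping the modulus of the determinant. From now on $u$ and $B$ denote the minimizers. The supersymmetry parameter of \cite{agc} is
\beq
\xi=B+\chi .
\eeq
Define also
\beq
\bar S=\kappa\xi+\frac{\Lambda L}\chi,\qquad
\fs=g+\frac{q(\chi\kappa-j\mu)}{pr},\qquad
\fb=\fs+\frac{q\Lambda L}{pr\chi},\qquad
f_{th}=\fs(q_+)=\fb(q_+).
\eeq

\stm{Proposition 1}{\it On $[q_+,1)$ we have $\kappa>0$, $L>0$, $\fs'<0$, $\fb'>0$ and
\beq
\kappa\xi=\frac{pr}q(\fs-f),\qquad \bar S=\frac{pr}q(\fb-f),\qquad 2q\,\partial_q\Sigma=\xi\,\bar S .
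\label{ward}
\eeq
For $f\ne f_{th}$ the function $\Sigma(\cdot,f)$ has a unique maximum point $q(f)$, which is interior and nondegenerate. At this point $\xi=0<\bar S$ if $f<f_{th}$, whereas $\bar S=0$ and $\xi=-\Lambda L/(\chi\kappa)<0$ if $f>f_{th}$.}

\pf Since $\nu$ is a combination of $q^p$ and $q^r$, it satisfies $pr\,\nu=jq\nu'$. Differentiating repeatedly, we find
\beq
qA'=d=j(1+A)-pr,\qquad \kappa=\frac{\nu'd}q,\qquad qd'=(j-1-A)d,\qquad q\kappa'=(j-2)\kappa,\qquad q\Lambda'=(1-\Lambda)\Big(L-\frac dA\Big).
\label{rules}
\eeq
The minimizers in (\ref{cost}) solve
\beq
f-g=u\nu+B\nu',\qquad -\mu=u\nu'+(1+A)\nu'B/q .
\label{uB}
\eeq
Eliminating $u$ gives $pr(f-g)=-qj\mu-q\kappa B$, which yields the first two identities in (\ref{ward}). Now differentiate (\ref{sigma}) at fixed $u$ and $B$, and eliminate $u$ with the second equation in (\ref{uB}):
\[
2q\,\partial_q\Sigma=\kappa B^2+\left[2q\mu'+(1-A)\mu\right]B+\left[1-A+2q\Lambda/\chi+q\chi^2\nu'''\right].
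\]
The last bracket equals $\kappa\chi^2+\Lambda L$. Since $\mu'=\Lambda/\chi^2+\chi\nu'''$, the first one is
\beq
2q\mu'+(1-A)\mu=2\kappa\chi+\Lambda L/\chi .
\label{lin}
\eeq
This proves the third identity. Next, use $\chi\mu=2-\Lambda$ and $\chi^2\kappa=(1-\Lambda)d/A$, together with (\ref{rules}), to obtain
\begin{align*}
2pr\chi\,\fs'&=-(1-\Lambda)\frac dA(L+1-A)-\Lambda\,(jL-d),\\
2pr\chi\,\fb'&=(1-\Lambda)\Big[2L^2-\frac dA(3L+1-A)\Big]+\Lambda\Big[\frac{2L}\chi+\frac{4q}{\chi^2}-jL-d\Big].
\end{align*}
From $1/\chi\ge r-1$ we get $L+1-A>0$ and $L\ge(r-2)+(r-1-A)$. Both factors of $d$ are smaller than $r-3$, so $L>2d/A$ and $d<jL$. Thus $\fs'<0$, and the first bracket in $\fb'$ is positive. The second exceeds $4L/\chi-2jL>0$, because $2q/\chi>L$ and $j<r$. Finally, $\fs\to-\infty$ and $\fb\to+\infty$ as $q\to1$. By (\ref{ward}), $\partial_q\Sigma$ has the sign of $(\fs-f)(\fb-f)$, so it has a single, simple zero, where it changes from positive to negative.\eop

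Put $\Sigma(f)=\max_q\Sigma(q,f)$. The two cases of Proposition 1 are the two branches found numerically in \cite{agc}. On the upper branch $\xi$ is proportional to $\Lambda$, which explains why the branches meet where Plefka's parameter vanishes.

We now attach three numbers to a nondegenerate local minimum $x$. The first is the smallest eigenvalue $\lambda$ of $\nabla^2\phi(x)$. The second is the {\it barrier} $\cB$, the infimum of $N(\max\phi-\phi(x))$ over continuous paths from $x$ to a point of strictly lower free energy. For the third, take any smooth family $\phi_\tau=h+g_\tau(q)$ with $g_0=g$ and
\beq
\omega=2\,\partial_\tau g_\tau'\big|_{\tau=0}>0\qquad\text{at } q=q(f).
\eeq
The {\it lifetime} $\tau^*$ is the supremum of the $\tau\ge0$ up to which $x$ continues as a nondegenerate local minimum of $\phi_\tau$. Adding $\tau|m|^2/2$ to $N\phi$ gives $\omega=1$. Multiplying the temperature by $1+\tau$ gives $\omega=1/\chi-\chi\nu''=\Lambda/\chi$.

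The {\it annealed law} of a state assigns to a function $G$ of the state and of the sample the mean $\E\sum_{x\in\cS}G/\E|\cS|$. To pass to a single sample we need the excess complexity of pairs of states at normalized overlap $R$. Let a subscript $R$ indicate the argument $qR$, and let $\theta=\nu'_R/\nu'$. At $q=q(f)$, set
\begin{align}
\Psi(R)=\tfrac12\log\frac{1-R^2}{1-\theta^2}+2I+\min_{\hat u,\hat B,D}\Big\{&2\hat u(g-f)+2\mu\hat B+\hat u^2(\nu+\nu_R)+2\hat u(\hat B\nu'+D\nu'_R)+\hat B^2\nu''+D^2\nu''_R\nonumber\\
&+\frac{\nu'}{2q}\Big[\frac{1+\theta}{1+R}(\hat B+D)^2+\frac{1-\theta}{1-R}(\hat B-D)^2\Big]\Big\}.
\label{psi}
\end{align}

\stm{Theorem}{\it Let $3\le p<r$ and $\e>0$, assume (\ref{lowT}), fix $f\neq f_{th}$ and evaluate all constants at $q(f)$. Then $N^{-1}\log\E|\cS|\to\Sigma(f)$, and the following holds under the annealed law as $N\to\infty$.

(i) Let $f<f_{th}$. With probability tending to one, the state is a minimum with $\lambda\ge c$ and $\cB\ge cN$, and it survives for all $|\tau|\le c$.

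(ii) Let $f>f_{th}$. With probability tending to one, there is exactly one other stationary point within distance $c$ of the state, the two form a pair of a minimum and a saddle of index one, and the second Hessian eigenvalue of the state is at least $c$. The state is the minimum with limiting probability $1/2$. Conditionally on this, it survives for all $-c\le\tau\le0$ with probability tending to one, and
\beq
\Big(N\omega\,\tau^*,\ \sqrt N\,\cB,\ \sqrt N\,\lambda\Big)\ \Longrightarrow\
\Big(\zeta,\ \frac{4q}3\sqrt{\frac2k}\;\zeta^{3/2},\ \frac{\sqrt{2k\zeta}}{1+\kappa\chi^2/\Lambda}\Big),
\qquad \mathbb P(\zeta>s)=e^{-|\xi|s},
\label{main}
\eeq
where $k=2pr\,\fb'+2\chi\kappa L>0$.

(iii) Suppose in addition that
\beq
\Sigma(f)>0\qquad\text{and}\qquad\Psi(R)<0\quad\text{for }0<|R|<1 .
\label{cond}
\eeq
Then $|\cS|/\E|\cS|\to1$, and (i) and (ii) hold for the uniform law on the states of a given sample, in probability over the samples.}\medskip

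The proof has three steps: the geometry near one state, the annealed law, and the comparison of two states. Around a state we use coordinates $(\rho+\delta,w)$, with $w\in\mathbb R^{N-1}$ orthogonal to $x$. Write
\beq
\nabla^2\phi(x)=\begin{pmatrix}\partial_\rho^2\phi&b^T\\ b&M\end{pmatrix},\quad M=\mu+W,\qquad
S=\partial_\rho^2\phi-b^TM^{-1}b,\quad v=(1,-M^{-1}b),\quad K=\nabla^3\phi\,[v,v,v].
\eeq
Let $\cA$ be the event that all derivatives of $h$ are bounded by $C_0$, in operator norm, on the unit ball. The standard net bound for Gaussian tensors gives $\mathbb P(\cA^c)\le e^{-aN}$, with $a$ as large as we like if $C_0$ is large. Let $\Gamma$ be the event $\|W\|\le(2+\eta)\sqrt{\nu''}$. Since $\mu>2\sqrt{\nu''}$ for $q>q_+$, we can fix $\eta>0$ so small that $\Gamma$ and $|q-q(f)|\le\eta$ imply $M\ge\eta$. A state with these two properties is called {\it regular}. It is called {\it good} if moreover $\cA$ holds, and $S\ge\bar S/2$ when $f<f_{th}$, or $\rho K\ge k/2$ when $f>f_{th}$. In this definition $\bar S$ and $k$ are taken at $q(f)$. We also take $\eta$ so small that $\omega\ge c$ for regular states.

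The first step is the usual analysis of a fold. The reduction to one variable and the cubic formula for the barrier appear for TAP states in \cite{abm,am}, and the exponent $3/2$ is familiar from driven systems \cite{ml}. What we need is uniformity in $N$.

\stm{Lemma 1}{\it There are at most two stationary points within distance $c$ of a good state. If $f<f_{th}$, a good state has the properties listed in (i). If $f>f_{th}$ and $S\ne0$ is small enough, it has the partner and the spectral gap described in (ii). If moreover $S>0$, it is the minimum, it survives for $-c\le\tau\le0$, and up to factors $1+O(S)$, uniformly in $N$,
\beq
\tau^*=\frac{S^2}{2\rho K\omega},\qquad \cB=\frac{2NS^3}{3K^2},\qquad\lambda=\frac S{|v|^2}.
\label{fold}
\eeq}

\pf Since $M\ge\eta$ and the derivatives are bounded, there are $0<\delta_0<\delta_1$, independent of $N$, with the following property. For $|\delta|,|\tau|\le\delta_0$, the function $w\mapsto\phi_\tau(\rho+\delta,w)$ is $\eta/2$-strongly convex on $|w|\le\delta_1$ and has its minimum in $|w|\le\delta_1/2$. Call the minimum value $U_\tau(\delta)$. By the implicit function theorem, its derivatives in $(\delta,\tau)$ up to order four are bounded uniformly in $N$. Stationary points in this cylinder correspond to zeros of $U_\tau'$. They are minima if $U_\tau''>0$ and saddles of index one if $U_\tau''<0$. The curve of minimizers has tangent $v$ at the origin, and $\nabla^2\phi\,v=(S,0)$. Hence, at $\delta=\tau=0$,
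\[
U'=0,\qquad U''=S,\qquad U'''=K,\qquad\partial_\tau U'=\omega\,x\cdot v=\rho\omega .
\]
On the lateral boundary $|w|=\delta_1$ we have $\phi\ge U_0(\delta)+c$.

If $f<f_{th}$, decrease $\delta_0$ so that $U_\tau''\ge c$ throughout. Then $x$ is the only stationary point in the cylinder, it persists for $|\tau|\le c$, and leaving the cylinder raises $\phi$ by at least $c$. Also $1/\lambda\le1/\eta+|v|^2/S$.

If $f>f_{th}$, decrease $\delta_0$ so that $U_\tau'''\ge c$ and $\partial_\tau U_\tau'\ge c$ throughout. Then $U_\tau'$ is strictly convex and has at most two zeros. We have
\[
U_\tau'(\delta)=\rho\omega\tau+S\delta+\tfrac12K\delta^2+O\left(|\delta|^3+|\tau\delta|+\tau^2\right).
\]
For $\tau=0$ and small $S$, the zeros are $0$ and $\delta_s=-(2S/K)(1+O(S))$, and $U_0''$ has opposite signs at them. Let $S>0$. In the part $\delta\ge\delta_s$ of the cylinder we have $\phi\ge\phi(x)$, and a path leaving this part reaches at least the height $U_0(\delta_s)$. The curve of minimizers, followed past $\delta_s$, descends below $\phi(x)$ without exceeding that height. Thus $\cB=N[U_0(\delta_s)-U_0(0)]$.

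The minimum of $U_\tau'$ increases with $\tau$, and $\tau^*$ is the value at which it vanishes. For $-c\le\tau<0$ we have $U_\tau'(0)<0<U_\tau'(\delta_0)$, so the local minimum persists. By interlacing, the second eigenvalue is at least $\eta$, while the first solves $\lambda=\partial_\rho^2\phi-b^T(M-\lambda)^{-1}b=S-\lambda|M^{-1}b|^2+O(\lambda^2)$. These facts give (\ref{fold}).\eop

For the second step we use two facts on the matrix $W_0$ of the Gaussian orthogonal ensemble (GOE), of size $N-1$ or $N-2$, with entries of variance $(1+\delta_{il})/N$. First, $\mathbb P(\|W_0\|>2+\eta)\le e^{-cN}$. Second, let $\sigma$ be the semicircle law and $\gamma$ a smooth function of compact support. Then $\tr\gamma(W_0)-N\int\gamma\,d\sigma$ has exponential moments of every order bounded in $N$, uniformly on bounded sets of such $\gamma$. This follows from the $O(1)$ bound on its mean \cite{schultz} and from Gaussian concentration \cite{agz}. For $q\ge q_+$, the semicircle means of $\log M$ and $M^{-1}$ are $\Omega$ and $\chi$. For $q>q_+$, that of $M^{-2}$ is $\chi^2/\Lambda$.

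\stm{Lemma 2}{\it We have $\E|\cS|=e^{N\Sigma(f)+O(\log N)}$. Under the annealed law, the state is good with probability tending to one, and $\sqrt N(q-q(f))$ is tight. If $f<f_{th}$, then $S\to\bar S$ in probability. If $f>f_{th}$, then $\rho K\to k$ and $|v|^2\to1+\kappa\chi^2/\Lambda$ in probability, and $\sqrt NS$ converges to the law with density proportional to $|z|\,e^{-|\xi|z^2/2k}$.}

\pf The equations $\chi\nabla\phi=0$ are polynomial of degree at most $2r+1$, and almost surely their nonzero solutions are nondegenerate. By B\'ezout's theorem $|\cS|\le(2r+1)^N$, so the event $\cA^c$ is negligible. On $\cA$ a state has $\mu\rho\le C_0$, hence $q\le1-c$. We restrict to this range.

Expand $h(\rho,w)=\sum_nh_n(\rho)[w^{\otimes n}]/n!$. The Gaussian processes $h_n$ are independent, and the entries of $h_n$ have covariance proportional to $\nu^{(n)}(\rho\rho')/N$. The conditions $\nabla\phi=0$ and $\phi=f'$ read $h_0=f'-g$, $h_0'=-\rho\mu$ and $h_1=0$. The first two have large deviation cost $I$. Therefore the Kac-Rice formula \cite{aw} gives, for any weight $G\ge0$,
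\beq
\E\sum_{x\in\cS}G=c_N\int dq\int_{|f'-f|\le1/N}df'\;a(q)\,e^{N\Sigma(q,f')}\;\E_{q,f'}\!\left[e^{-N\Omega}\,|\det\nabla^2\phi|\;G\right].
\label{kr}
\eeq
Here $c_N$ is of order $N$, the function $a$ is continuous and positive, and $\E_{q,f'}$ is the conditional expectation.

Under $\E_{q,f'}$ we have $W=h_2=\sqrt{\nu''}\,W_0$, and $b=h_1'$ is an independent centered vector of covariance $\kappa/N$ times the identity. The function $h_0$ is a combination of $\rho^p$ and $\rho^r$, so $\rho^2h_0''=(p+r-1)\rho h_0'-pr\,h_0$. Thus $h_0''$ is deterministic, equal to
\[
P(q,f')=-(p+r-1)\mu-pr(f'-g)/q=\kappa B-A\mu .
\]
By (\ref{lin}),
\beq
\partial_\rho^2\phi=P+\mu+2q\mu'=\bar S+\chi\kappa,\qquad\text{so that}\qquad S=\bar S(q,f')+\left(\chi\kappa-b^TM^{-1}b\right).
\label{schur}
\eeq

We first discard the states that are not regular. For any $\eta'>0$,
\[
|\det\nabla^2\phi|\le\left(|\partial_\rho^2\phi|+|b|^2/\eta'\right)\prod_i\max\left(|\lambda_i(M)|,\eta'\right).
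\]
The logarithm of the product is a Lipschitz linear statistic. By the semicircle law and Gaussian concentration, letting $N\to\infty$ and then $\eta'\to0$, the determinant has second moment at most $e^{2N\Omega+o(N)}$, uniformly in $q$. Proposition 1 now shows that $|q-q(f)|>\eta$ contributes an exponentially smaller amount than $e^{N\Sigma(f)}$. By the Cauchy-Schwarz inequality, so does $\Gamma^c$.

For regular states the weight in (\ref{kr}) is $X|S|$, where $X=e^{-N\Omega}\det M\;1_\Gamma$. By the GOE facts, $X$ has bounded moments and $\E X\ge c$. Also, with the same $W_0$, $X(q)-X(q(f))\to0$ in $L^2$ as $q\to q(f)$. On $\Gamma$ we have $\tr M^{-1}=N\chi+O(1)$ and $\tr M^{-2}=N\chi^2/\Lambda+O(1)$, with errors bounded in every $L^n$. Given $W$, the form $b^TM^{-1}b$ is a sum of independent squared Gaussians with comparable weights. Hence, on $\Gamma$, the variable $\sqrt N(\chi\kappa-b^TM^{-1}b)$ has bounded moments, and it converges to a centered Gaussian of variance $2\kappa^2\chi^2/\Lambda$ which is asymptotically independent of $X$.

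Put $q=q(f)+s/\sqrt N$. Then
\[
e^{N\Sigma(q,f')-N\Sigma(f)}=\exp\left[\tfrac12s^2\,\partial_q^2\Sigma-uN(f'-f)+o(1)\right],
\]
and the left side is at most $Ce^{-cs^2}$. Dominated convergence gives the estimate of $\E|\cS|$, the tightness of $s$, and the claim on $S$ for $f<f_{th}$. It also shows that an event of vanishing conditional probability at each fixed $s$ has vanishing annealed probability.

Now let $f>f_{th}$, and write $\bar S'=\partial_q\bar S=pr\fb'/q$. We have $\sqrt N\,\bar S(q,f')=\bar S's+o(1)$, with the bound $C(1+|s|)$. By (\ref{ward}), $\partial_q^2\Sigma=\xi\bar S'/2q$. Before the factor $|S|$ is applied, $\sqrt NS$ is therefore asymptotically a centered Gaussian of variance
\beq
\frac{\bar S'^2}{|\partial_q^2\Sigma|}+\frac{2\kappa^2\chi^2}\Lambda=\frac{2q\bar S'+2\chi\kappa L}{|\xi|}=\frac k{|\xi|},
\label{var}
\eeq
where we used $|\xi|=\Lambda L/(\chi\kappa)$. The factor $|S|$ then produces the stated density.

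It remains to compute $K$. With $w=-M^{-1}b$, we have $b\cdot w\to-\chi\kappa$ and $|w|^2\to\kappa\chi^2/\Lambda$, and
\[
\rho K=\rho h_0'''+3\rho\,h_1''\cdot w+3\rho\,h_2'[w,w]+\rho\,h_3[w,w,w]+4q^2\mu''+6q\mu'\left(1+|w|^2\right).
\]
We take the terms in turn. Differentiating the equation for $h_0$ gives $\rho h_0'''=2q\,\partial_qP+(p+r-1)(P+\mu+2q\mu')$. By (\ref{schur}) and $\bar S\to0$,
\[
\rho h_0'''+4q^2\mu''+6q\mu'\ \to\ 2q\bar S'+2q(\chi\kappa)'+(p+r-1)\chi\kappa .
\]
The process $h_1$ is a combination of $\rho^{p-1}$ and $\rho^{r-1}$ and vanishes at our point, so $\rho h_1''=(p+r-3)b$. Its contribution tends to $-3(p+r-3)\chi\kappa$. Next, $h_2'$ equals $(\rho\nu'''/\nu'')W$ plus an independent GOE matrix. This matrix and $h_3$ are independent of $w$, and they contribute $O(N^{-1/2})$. Since $W[w,w]=-b\cdot w-\mu|w|^2\to-2\kappa\chi^3\nu''/\Lambda$, we get
\[
3\rho\,h_2'[w,w]+6q\mu'|w|^2\ \to\ -\frac{6q\nu'''\kappa\chi^3}\Lambda+6q\Big(\frac\Lambda{\chi^2}+\chi\nu'''\Big)\frac{\kappa\chi^2}\Lambda=6q\kappa .
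\]
Adding up, and using $q\kappa'=(j-2)\kappa$,
\beq
\rho K\ \to\ 2q\bar S'+4q\kappa+2(1-A)\chi\kappa=2q\bar S'+2\chi\kappa L=k .
\label{cubic}
\eeq
In particular the state is good with probability tending to one.\eop

Parts (i) and (ii) of the theorem follow. Indeed, for $f>f_{th}$ the sign of $S$ is asymptotically uniform, and $NS^2/2k$ converges to an independent exponential variable $\zeta$ of rate $|\xi|$. Substituting in (\ref{fold}) gives (\ref{main}). The essential point is that the variance (\ref{var}) and the cubic coefficient (\ref{cubic}) contain the same constant $k$. It cancels from the lifetime and leaves only $\xi$.

The third step follows Subag's second moment method for the pure model \cite{subag}. Here Lemma 1 takes care of nearly parallel pairs. Let $Z=S$ if $f<f_{th}$, and $Z=\sqrt NS$ if $f>f_{th}$.

\stm{Lemma 3}{\it Under (\ref{cond}), for every bounded continuous $\psi$,
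\[
\E\,\Big|\sum_{x\in\cS}\psi(Z)-\E\sum_{x\in\cS}\psi(Z)\Big|=o(\E|\cS|).
\]}

\pf By Lemma 2 we may take $\psi\ge0$ of compact support, and replace the sum by its part $Y$ over good states with $|q-q(f)|\le s_0/\sqrt N$, for fixed $s_0$. We show that $\E Y^2\le(\E Y)^2+o((\E|\cS|)^2)$, splitting the pairs according to $R=x_1\cdot x_2/(\rho_1\rho_2)$.

By Lemma 1 there is $\delta>0$ such that each good state has at most four good states with $|R|\ge1-\delta$, two for each sign. These pairs contribute $O(\E|\cS|)$, which is negligible because $\Sigma(f)>0$.

For the other pairs we relax goodness to regularity, which changes the first moment by $o(\E|\cS|)$, and we apply the two-point Kac-Rice formula. The six values and derivatives of $h$ at $x_1,x_2$ within their plane form a nondegenerate Gaussian vector. This is because a binary form of degree at least three can take arbitrary values and first derivatives in two non-parallel directions. Relative to the product of the one-point weights in (\ref{kr}), the integrand is
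\beq
\pi_N(dR)\;J\;(1-\theta^2)^{-(N-2)/2}\;e^{N(I_1+I_2-I_{12})}\;\E_{12}[F_1F_2],\qquad F_i=X_i|Z_i|\psi(Z_i).
\label{two}
\eeq
Here $\pi_N\propto(1-R^2)^{(N-3)/2}dR$ is the law of the overlap of two independent directions. The correlation of the gradients off the plane is $\theta=\nu'(x_1\cdot x_2)/\sqrt{\nu'(q_1)\nu'(q_2)}$, and $|\theta|\le R^2$. The factor $J$ is continuous and equals $1$ at $R=0$. Finally, $I_{12}$ is the cost of the six planar conditions, and $\E_{12}$ is conditioned on both points.

At $q_i=q(f)$ and $f_i'=f$, the number $-I_{12}$ is the minimum in (\ref{psi}). To see this, write the Gaussian cost as a Legendre transform, using the symmetric test functional $\sum_i[\hat u\,h(x_i)+y_i\cdot\nabla h(x_i)]$ with $y_i\cdot x_i=\hat B$ and $y_1\cdot x_2=y_2\cdot x_1=D$. The exponential rate in (\ref{two}), before the expectation, is thus $\Psi(R)+o(1)$.

For small $R$ we need more precision. Between the two points, the values and radial derivatives have correlations $O(|R|^3)$ with each other, and $O(R^2)$ with the tangential derivatives. The latter are conditioned to vanish. So $I_1+I_2-I_{12}=O(|R|^3)$ uniformly. Together with (\ref{cond}), this bounds the rate by $-cR^2$ on $|R|\le1-\delta$ for large $N$.

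Let $\tilde M_i$ be the block of $M_i$ on the orthogonal complement of the plane. It is a shifted GOE matrix independent of the conditioning. Let $\tilde X_i$ be defined from it as $X_i$ is from $M_i$. Then $X_i\le C\tilde X_i$, so $F_i$ has bounded moments. The range $N^{-2/5}\le|R|\le1-\delta$ therefore contributes a relative amount at most $N^Ce^{-cN^{1/5}}$.

For $|R|\le N^{-2/5}$, the three factors after $\pi_N$ in (\ref{two}) tend to one uniformly, and we must factorize the expectation. Separate the tangent direction lying in the plane:
\[
M_i=\begin{pmatrix}\mu+a_i&z_i^T\\ z_i&\tilde M_i\end{pmatrix},\qquad b_i=(a_i',\tilde b_i).
\]
Expanding $h$ in the coordinates orthogonal to the plane shows that the scalars, the vectors and the matrices form three independent groups under $\E_{12}$. The scalars $a_i,a_i'$ have variance $O(1/N)$. Their means are smooth in $R$ and vanish at $R=0$. The vectors have independent, identically distributed, centered coordinates. In units of $1/N$, the variance is $\kappa+O(R^2)$ for $\tilde b_i$ and $\nu''+O(R^2)$ for $z_i$. The covariances of $\tilde b_i$ with $z_i$, and of $\tilde b_1$ with $\tilde b_2$, are $O(|R|)$. All this follows by differentiating $\nu'(x_1\cdot x_2)$ and using $\nu'(0)=\nu''(0)=0$. In particular $\Gamma$ holds at both points with probability tending to one. Taking Schur complements, in probability,
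\begin{align*}
\frac{\det M_i}{\det\tilde M_i}&=\mu+a_i-z_i^T\tilde M_i^{-1}z_i=\frac1\chi+o(1),\\
b_i^TM_i^{-1}b_i-\tilde b_i^T\tilde M_i^{-1}\tilde b_i&=\frac{(a_i'-z_i^T\tilde M_i^{-1}\tilde b_i)^2}{\mu+a_i-z_i^T\tilde M_i^{-1}z_i}=O(R^2+1/N)=o(N^{-1/2}).
\end{align*}
Rescaling $\tilde b_i$ to have variance exactly $\kappa/N$ also changes $S_i$ by $o(N^{-1/2})$. By (\ref{schur}) and the moment bounds, $F_i$ equals a function of $(\tilde M_i,\tilde b_i)$ alone, up to $o(1)$ in $L^2$. The same function, with the same law, approximates $F_i$ under the one-point conditioning.

The canonical correlations between $(\tilde M_1,\tilde b_1)$ and $(\tilde M_2,\tilde b_2)$ are $O(|R|)$. Gebelein's inequality \cite{janson} states that the correlation of any two square-integrable functions of jointly Gaussian vectors is at most their largest canonical correlation. Hence $\E_{12}[F_1F_2]$ equals the product of the one-point expectations up to $o(1)$. Integration gives the bound on $\E Y^2$.\eop

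Taking $\psi=1$ gives $|\cS|/\E|\cS|\to1$. General $\psi$ identifies the empirical law of $Z$. By Markov's inequality, any set of states of vanishing annealed probability is then a vanishing fraction of $\cS$. This proves part (iii). All the estimates remain valid if $f$ is replaced by a sequence $f_N\to f$, so they are locally uniform in $f$.

We now check (\ref{cond}) for a weak perturbation, which is the regime of \cite{agc}. Write $u(f)$ for the value of $u$ at $q(f)$, so that $\Sigma'(f)=-u(f)$.

\stm{Proposition 2}{\it Let $p$ be odd or $r$ be even, and fix $\beta$ satisfying (\ref{lowT}) at $\e=0$. For all sufficiently small $\e>0$, condition (\ref{cond}) holds at every $f$ with $\Sigma(f)>0$ and $u(f)\le1$. Moreover, $\Sigma(f)$ increases up to a unique maximum point $f_*>f_{th}$, with $\Sigma(f_*)>0$, and decreases afterwards.}

\pf We use the following result \cite[Lemma 7]{subag}. In the pure model, let $E$ be the energy of a stationary point in standard units, so that $I=E^2/2$. The excess pair complexity $\Psi$ extends continuously to $[-1,1]$, and it is strictly negative for $R\ne0$ whenever $E^2<2\frac{p-1}{p-2}\log(p-1)$. This bound exceeds $E_0^2$, where $-E_0$ is the lowest energy of nonnegative complexity.

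For the values of $f$ under consideration, $q$, $u$ and $B$ stay in a compact set as $\e\to0$, with $q\le1-c$. Indeed, $I\ge c\mu^2$ and $\Sigma>0$ bound $\mu$. Then $B=\xi-\chi<0$ and (\ref{uB}) give $u\ge-\mu/\nu'$, and they bound $B$.

Write $\nu=\sum_nc_nq^n$, with $n=p,r$. The choice $(\hat u,\hat B,D)=(u,B,RB)$ in (\ref{psi}), together with $|\theta|\le R^2$, gives
\[
\Psi(R)\le-\tfrac12\log(1+R^2)+\sum_nc_n\,(u+nB/q)^2\,(qR)^n .
\]
This is negative for $0<|R|\le\delta$, with $\delta$ independent of $\e$. If $p$ is odd and $\e$ is small, it is negative for all $R<0$. If $p$ and $r$ are both even, then $\Psi$ is even. It remains to treat $\delta\le R<1$.

Suppose that $\Psi(R)\ge0$ along a sequence with $\e\to0$. Pass to a subsequence on which $(q,u,B,R)$ converges. The limit describes a point of the pure model with $q\ge q_+$ and nonnegative complexity, so $|E|\le E_0$. Since $(1-\theta)/(1-R)$ is a polynomial in $R$, all the coefficients in (\ref{psi}) are jointly continuous up to $R=1$. A minimum of continuous functions is upper semicontinuous. Therefore $\limsup\Psi$ is at most the value in the pure model, which is negative. This is a contradiction.

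For the last statement, put $y=\chi^2\nu'/q=(1-\Lambda)/A<1$. By (\ref{uB}),
\beq
\chi\nu'u=-(1-y)\quad(f<f_{th}),\qquad\chi\nu'u=(1+A)\frac{\Lambda L}d-(1-y)\quad(f>f_{th}).
\label{uu}
\eeq
So $u<0$ up to the threshold, and $u>0$ for large $f$. Both $d$ and $d'$ are $O(\e^2)$, so $\Lambda=O(\e^2)$ at any zero of $u$. There $(1+A)\Lambda L-(1-y)d$ has $q$-derivative $(1+A)L\Lambda'+O(\e^2)$, which is positive by (\ref{rules}). Since $q(f)$ increases on this branch, the zero is unique. Finally, $\Sigma(f_{th})\to\frac12\log(p-1)-\frac{p-2}p>0$ as $\e\to0$.\eop

\stm{Corollary}{\it Under the hypotheses of Proposition 2 and for small $\e>0$, choose a state uniformly among all the states of a sample, with no constraint on its free energy. Then part (ii) of the theorem holds, in probability over the samples, with the constants taken at $f_*$. As $\e\to0$, the rate $|\xi|$ tends to $(1-q_+)(p-2)/p$.}

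\pf Cut the free energy axis into windows of width $2/N$. On $\cA$ only $O(N)$ of them contain states. By (\ref{kr}) and the determinant bound, the windows outside any neighborhood of $f_*$ carry an exponentially small fraction of the mean number. Near $f_*$ we sum the locally uniform estimates of Lemmas 2 and 3. At $u=0$, equations (\ref{rules}) and (\ref{uu}) give $|\xi|=\chi(1-y)/[y(1+A)]$. In the limit, $A\to p-1$ and $y\to1/(p-1)$.\eop

The result has a simple reading. By (\ref{sigma}) and (\ref{cost}), $\xi$ is the derivative of the complexity with respect to the mass $\mu$. This controls the net change in the number of states, and it does not by itself say which states disappear. The theorem shows that, on the scale $1/N$, the loss has no memory: a minimum that has survived so far is destroyed at the constant rate $N|\xi|$. For heating, the typical relative increase of temperature that destroys it is $\chi/(N\Lambda|\xi|)$. Cooling by a small fixed amount does not destroy it.

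The barriers confirm the conjecture of \cite{agc} in a strong form. Above the threshold they vanish even compared with the temperature, and by (\ref{main}) the tail of $\sqrt N\cB$ is a stretched exponential with exponent $2/3$. The scale $N^{-1/2}$ differs from the scale $N^{-2}$ proposed for the SK model in \cite{am}. That proposal rests on a shift of order $1/N$ in the curvature along the soft direction. In the present model such a shift would be hidden by the fluctuations (\ref{var}), which are of order $N^{-1/2}$.

As $f$ decreases to $f_{th}$, the rate $|\xi|$ vanishes linearly while $k$ stays positive. The scale of the barrier in (\ref{main}) therefore behaves as $N^{-1/2}(f-f_{th})^{-3/2}$. This suggests a crossover window of width $N^{-1/3}$, the width proposed in \cite{am} for the SK model. Our estimates are not uniform there, and we leave this window open.

To summarize, in the low temperature spherical $p+r$ model the supersymmetry threshold separates typical states with barriers at least of order $N$ from typical states with barriers of order $N^{-1/2}$. Above it, one exponential variable fixes the lifetime, the barrier and the soft eigenvalue of a minimum, and the rate of this variable is the violation of the Ward identity. This holds in the annealed ensemble for every $\e>0$, and in individual samples under condition (\ref{cond}).

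\end{document}
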